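# Exact limits of clustering from the left Gram matrix for a fixed number of Gaussian objects with a common covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $P$ features are measured on $N$ objects from $K$ Gaussian clusters with a common, otherwise arbitrary, covariance matrix $\Sigma$. For known $K$, fixed $N\ge 2K$ and $P\to\infty$, we determine exactly when the clusters can be recovered from the left Gram matrix of the column-centered data. A consistent rule, which may use the model parameters, exists if and only if
$$(\mu_a-\mu_b)^\top(\Sigma+\rho^2T^{-1})^{-1}(\mu_a-\mu_b)\to\infty$$
for every pair of cluster means. Here $T$ is $\Sigma$ plus the scatter matrix of the means, and $\rho^2$ is the sum of all but the $N-2$ largest eigenvalues of $\Sigma T$. For two clusters we also find the exact limit for scale-invariant rules. It is attained by a tuning-free rule that uses only the eigenvector of the *smallest* nonzero eigenvalue of the Gram matrix.

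*Keywords:* Clustering, Gram Matrix, High-Dimensional Features, Lower Bounds

## 1. Introduction

When a few objects are described by many features, it is attractive to cluster them from their inner products alone. Rahman, Johnson and Subba Rao [1] do so with the rows of the left Gram matrix. Their theory has two assumptions: the expected rows of different clusters stay a fixed distance apart, and the features are dependent so weakly that each row converges to its expectation. Related sufficient conditions for fixed $N$ appear in [3, 4, 5], building on the geometry described in [2]. For example, the consistency results for sample principal component scores in [4] assume $\operatorname{tr}\Sigma^2/\|\mu_a-\mu_b\|^4\to0$.

Sharp recovery thresholds are known for spherical noise as $N\to\infty$ [6, 7], and minimax bounds are known over classes of nonspherical covariances [8, 9, 10]. For fixed $N$, strong factors can be overcome when labeled training data are available [11, 12]. We know of no earlier condition that is necessary and sufficient for each individual sequence of means and covariances.

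This article gives such a condition for Gaussian clusters with a common covariance, known $K$ and fixed $N\ge2K$. It shows how far both assumptions of [1] can be relaxed in that model. For bounded means and well-conditioned noise, the distance between expected rows may shrink at any rate slower than $P^{-1/2}$, and no faster. The dependence assumption can fail badly. In the factor model of Section 5, a rule that knows the parameters tolerates $N-2$ pervasive factors at no cost in rate, whereas $N-1$ factors defeat every rule. With two clusters, a scale-invariant rule tolerates exactly $N-3$.

## 2. Notation and framework

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The integers $K\ge2$ and $N\ge2K$ are fixed, $n=N-1$, and $P\ge N$.

A labeling is a map $\delta$ from $\{1,\dots,N\}$ onto $\{1,\dots,K\}$. Under $\Pr_\delta$, the rows of the $N\times P$ matrix $X$ are independent with laws $\mathcal N(\mu_{\delta_i},\Sigma)$. The means and the positive definite matrix $\Sigma$ may vary arbitrarily with $P$.

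Let the columns of the $N\times n$ matrix $H$ be an orthonormal basis for the vectors whose entries sum to zero. Put
$$Y=H^\top X=M_\delta+Z\Sigma^{1/2},\qquad S=YY^\top,$$
where $M_\delta=\mathbb E_\delta Y$ and $Z$ has independent standard normal entries. The normalized left Gram matrix of the column-centered data is $HSH^\top/P$. Observing it is equivalent to observing $S$, or all Euclidean distances between the objects.

A *rule* is a measurable function of $S$ that returns a partition of the objects. It may depend on $P$, the means and $\Sigma$. A sequence of rules is *consistent* if, for every $\delta$, it returns the partition defined by $\delta$ with $\Pr_\delta$-probability tending to one. A rule is *scale invariant* if it gives the same answer for $S$ and $sS$ for all $s>0$.

Define
$$\Delta_{ab}=\mu_a-\mu_b,\qquad B=\sum_{a<b}\Delta_{ab}\Delta_{ab}^\top,\qquad T=\Sigma+B,\qquad \Gamma=\Sigma^{1/2}T\Sigma^{1/2}.$$
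Note that $\Gamma\succeq\Sigma^2$. If the cluster sizes are $N_a$, then $M_\delta^\top M_\delta=N^{-1}\sum_{a<b}N_aN_b\Delta_{ab}\Delta_{ab}^\top$. Therefore
$$N^{-1}T\preceq\Sigma+M_\delta^\top M_\delta\preceq\mathbb E_\delta Y^\top Y\preceq NT.\tag{1}$$

The symbol $O_p(1)$ means bounded in probability, uniformly over $P$ and the parameters under consideration. We write $U\asymp_pV$ when both $U/V$ and $V/U$ are $O_p(1)$.

## 3. The clustering algorithm

We first describe the rule that attains the scale-invariant limit for two clusters.

### 3.1. The smallest eigenvector of the left Gram matrix

Consider $N=4$ objects in clusters $\{1,2\}$ and $\{3,4\}$, and suppose that one strong factor affects the features. Then $S$ is close to
$$tI+\alpha uu^\top+\beta zz^\top,$$
where $u$ is the cluster contrast and $z$ holds the random factor scores. The leading eigenvectors mix $u$ with $z$. The last eigenvector $v$ is orthogonal to both, so $Hv$ has the form $(p,-p,q,-q)^\top$. For generic $p$ and $q$, the true clusters are the only nonempty proper subsets on which its entries sum to zero.

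### 3.2. Implementation details

> **Algorithm 1.**
>
> 1. Compute a unit eigenvector $v$ of $S$ for its smallest eigenvalue, and put $\tilde v=Hv$.
> 2. Return the partition $\{I,I^c\}$ into nonempty sets that minimizes
> $$\Big|\sum_{i\in I}\tilde v_i\Big|\Big/\sqrt{|I|(N-|I|)}.$$

The cost is linear in $P$, but the search covers $2^{N-1}-1$ partitions.

Let $u_I$ be the unit vector along $H^\top\mathbf 1_I$. The algorithm minimizes $|v^\top u_I|$. It is thus the limit of minimizing $u_I^\top(S-sI)^{-1}u_I$ as $s\uparrow\lambda_{\min}(S)$. Up to normalization, $s=0$ gives the maximal data piling criterion of Ahn, Lee and Yoon [13]. Negative ridges are used for classification in [11, 12]. Looking for a label vector in the span of the data is also the idea behind [9, 14], which treat $P<N$.

## 4. Consistency of clustering from the left Gram matrix

### 4.1. Any number of clusters

Let $\gamma_1\ge\dots\ge\gamma_P$ be the eigenvalues of $\Gamma$, which are also those of $\Sigma T$. Define
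$$\rho^2=\sum_{j\ge N-1}\gamma_j,\qquad D_{ab}=\Delta_{ab}^\top(\Sigma+\rho^2T^{-1})^{-1}\Delta_{ab}.$$

To interpret $D_{ab}$, add an independent object from cluster $a$. Given $Y$, its inner products with the rows of $Y$ have law $\mathcal N(Y\mu_a,Y\Sigma Y^\top)$. The squared Mahalanobis distance between the Gram rows of clusters $a$ and $b$ is therefore
$$\widehat D_{ab}=\Delta_{ab}^\top Y^\top(Y\Sigma Y^\top)^{-1}Y\Delta_{ab}.$$

**Lemma 4.1.** *Under every labeling, $1+\widehat D_{ab}\asymp_p1+D_{ab}$.*

In general $\widehat D_{ab}$ cannot be computed from $S$. Its order nevertheless decides whether $S$ determines the clusters.

**Theorem 4.1.** *In the model of Section 2, a consistent sequence of rules exists if and only if*
$$\min_{a\ne b}D_{ab}\to\infty.\tag{2}$$
*Moreover, for every $\ell$ there is $c=c(N,\ell)>0$ with the following property. If $\min_{a\ne b}D_{ab}\le\ell$, then two labelings with different partitions give laws of $S$ at total variation distance at most $1-c$.*

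The proofs are in Appendix A.

The algorithm of [1] also rescales each column, so it is not a function of $S$. However, after a uniformly random rotation of the feature space, the law of the centered data given $S$ does not depend on $\delta$. The lower bound therefore applies to any function of the centered data, for at least one orientation of the parameters.

### 4.2. Two clusters

For $K=2$ the condition has a simpler form. Write $\Delta=\mu_1-\mu_2$, let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $\Sigma$, and put
$$\omega_r=\Big(\sum_{j>r}\lambda_j^2\Big)^{1/2},\qquad d_r=\Delta^\top(\Sigma+\omega_rI)^{-1}\Delta.$$

**Theorem 4.2.** *In the model of Section 2, let $K=2$.*

*(a) A consistent sequence of rules exists if and only if $d_{N-2}\to\infty$.*

*(b) Under every labeling, Algorithm 1 errs with probability at most $C_N\,d_{N-3}^{-1/2}$, where $C_N$ depends only on $N$.*

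*(c) If $d_{N-3}\le\ell$, then every scale-invariant rule errs with probability at least $c(N,\ell)>0$ under some labeling.*

The proof is in Appendix B.

Algorithm 1 is thus consistent whenever any scale-invariant rule is, including rules designed for the true parameters. For comparison, the condition $\operatorname{tr}\Sigma^2/\|\Delta\|^4\to0$ of [4] is equivalent to $d_0\to\infty$. Theorem 4.2 shows that the index $0$ can be raised to $N-3$. Knowledge of the parameters, including their scale, raises it by exactly one more.

## 5. Application to weakly and strongly dependent features

As in [1], suppose that the entries of the means are bounded, so that $\|B\|=O(P)$. Since $S$ is translation invariant, take $\sum_a\mu_a=0$. The expected Gram row of cluster $a$ in [1], with the diagonal entry appended, is
$$\boldsymbol\theta_a=P^{-1}\big(\mu_a^\top\mu_{\delta_1},\dots,\mu_a^\top\mu_{\delta_N},\ \|\mu_a\|^2+\operatorname{tr}\Sigma\big).$$
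Because $B=K\sum_a\mu_a\mu_a^\top$, we have $\|\boldsymbol\theta_a-\boldsymbol\theta_b\|^2\asymp\Delta_{ab}^\top B\Delta_{ab}/P^2$.

**Well-conditioned noise.** Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Then $\rho^2\asymp P$ and $\|T\|=O(P)$, so $D_{ab}\asymp\Delta_{ab}^\top T\Delta_{ab}/P$. Since $\Delta_{ab}^\top\Sigma\Delta_{ab}=O(P)$, condition (2) becomes
$$\sqrt P\,\min_{a\ne b}\|\boldsymbol\theta_a-\boldsymbol\theta_b\|\to\infty.\tag{3}$$
The distance between rows used in [1] is therefore the right measure of separation here, and $P^{-1/2}$ is its exact critical order.

The distance between means is not the right measure. Let $\mu_1-\mu_2=\epsilon\mathbf 1_P$ with $\epsilon\downarrow0$. With only these two clusters, (3) requires $\epsilon\gg P^{-1/4}$. After a third cluster is added at $\mu_1+\mathbf 1_P$, it requires only $\epsilon\gg P^{-1/2}$.

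**Pervasive factors.** Let $\Sigma=I+P\Pi$, where $\Pi$ is an orthogonal projection of fixed rank $r$ and $\Pi\mu_a=0$ for all $a$. For $r\ge1$, the normalized Gram matrix no longer concentrates around its expectation.

If $r\le N-2$, then $\rho^2\asymp P$ still holds, and the calculation above applies on the kernel of $\Pi$. If $r\ge N-1$, then $\rho^2\ge P^2$, so $D_{ab}\le\Delta_{ab}^\top T\Delta_{ab}/\rho^2=O(1)$. For two clusters, $d_{N-3}\asymp\|\Delta\|^2/\sqrt P$ when $r\le N-3$, and $d_{N-3}=O(1)$ otherwise. The table records when consistency is possible.

| Number of factors | Known parameters, any $K$ | Scale-invariant rules, $K=2$ |
|---|---|---|
| $r\le N-3$ | if and only if (3) | if and only if (3) |
| $r=N-2$ | if and only if (3) | never |
| $r\ge N-1$ | never | never |

## 6. Discussion

For a fixed number of Gaussian objects with a common covariance, condition (2) is the weakest possible replacement for the two assumptions of [1]. It restricts neither the spectrum of $\Sigma$ nor the position of the means relative to its eigenvectors.

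Our constants depend on $N$, and Algorithm 1 is meant to locate a limit rather than to compete on data sets with many objects. For $K\ge3$, the rule that proves sufficiency uses the parameters, and the exact limit for parameter-free rules remains open. So does the case of unequal covariances, in which the diagonal of the Gram matrix carries further information.

## Appendix A. Proofs of Lemma 4.1 and Theorem 4.1

We use three standard results.

**(F1)** If $p$ is a nonzero polynomial of degree at most $k$ in a standard Gaussian vector, then $\Pr(|p|\le\epsilon\,\mathbb E|p|)\le Ck\epsilon^{1/k}$ for an absolute constant $C$ [15].

**(F2)** If $\mathrm{KL}(\nu'\|\nu)\le\kappa$ and $\nu'(\mathcal A)>0$, then $\nu(\mathcal A)\ge\exp\{-(\kappa+\log2)/\nu'(\mathcal A)\}$. This follows from the data processing inequality.

**(F3)** Let $\mathcal X\subset\mathbb R^p\times[0,1]\times\mathbb R^q$ be semialgebraic. There is an integer $m$ such that, for every $\pi\in\mathbb R^p$, the set $\{s:(\pi,s,y)\in\mathcal X\text{ for some }y\}$ is a union of at most $m$ points and $m$ open intervals with the following property. On each interval there is a $C^1$ map $y(s)$, with monotone coordinates, such that $(\pi,s,y(s))\in\mathcal X$. This combines definable choice, the monotonicity theorem and uniform finiteness [16, Chapters 3, 6 and 7].

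### A.1. Determinants

Let $\sigma_k$ denote the $k$th elementary symmetric function of a sequence, or of the eigenvalues of a matrix. For a positive nonincreasing sequence $x$ of length at least $n$,
$$\frac1n\sum_{j\ge n}x_j\le\frac{\sigma_n(x)}{\sigma_{n-1}(x)}\le\sum_{j\ge n}x_j.\tag{4}$$
The upper bound holds because every set of $n$ indices has its largest index at least $n$. The lower bound follows from $n\sigma_n(x)=\sum_{|I|=n-1}\big(\prod_{i\in I}x_i\big)\sum_{j\notin I}x_j$.

**Lemma A.1.** *Let $Y_*$ have $m\le N$ independent Gaussian rows with common covariance $\Sigma_*$ and mean matrix $M_*$. Put $T_*=\Sigma_*+M_*^\top M_*$. If $V\succeq0$, $k\le m$ and $\sigma_k(T_*V)>0$, then*
$$\sigma_k(Y_*VY_*^\top)\asymp_p\sigma_k(T_*V).$$
*If $m=n$ and $V,T_*$ are positive definite of order at least $n$, then*
$$\lambda_{\min}(Y_*VY_*^\top)\asymp_p\sum_{j\ge n}\lambda_j(T_*V).\tag{5}$$

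**Proof.** We claim that for any matrix $R$ with $k$ columns,
$$\det(R^\top T_*R)\le\mathbb E\det(R^\top Y_*^\top Y_*R)\le m!\,\det(R^\top T_*R).$$
Two positive semidefinite matrices can be diagonalized by one congruence. We may therefore assume that $R^\top\Sigma_*R$ and $R^\top M_*^\top M_*R$ are diagonal. The columns of $Y_*R$ are then $a_j+s_jz_j$, with orthogonal vectors $a_j$ and independent standard normal vectors $z_j\in\mathbb R^m$.

The determinant is the squared norm of the exterior product of these columns. Expanding the product gives terms that are orthogonal in $L^2$, so its expectation is
$$\sum_{I\subset\{1,\dots,k\}}\frac{(m-|I|)!}{(m-k)!}\prod_{j\in I}\|a_j\|^2\prod_{j\notin I}s_j^2.$$
This lies between $\prod_j(\|a_j\|^2+s_j^2)$ and $m!$ times that product, which proves the claim.

Summing over the principal minors of $V^{1/2}Y_*^\top Y_*V^{1/2}$ shows that $\mathbb E\sigma_k(Y_*VY_*^\top)/\sigma_k(T_*V)\in[1,m!]$. Markov's inequality and (F1) give the first assertion. For (5), note that $\sigma_n/\sigma_{n-1}$ of an $n\times n$ positive definite matrix is within a factor $n$ of its smallest eigenvalue, and apply (4). $\square$

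By (1), when Lemma A.1 is applied to $Y$ we may replace $T_*$ by $T$.

**Proof of Lemma 4.1.** Write $\Delta=\Delta_{ab}$. Let $\xi_j$ be the coordinates of $T^{1/2}\Delta$ in an eigenbasis of $T^{1/2}\Sigma T^{1/2}$, so that $D_{ab}=\sum_j\xi_j^2/(\gamma_j+\rho^2)$. Let $\gamma_{-j}$ be $\gamma$ with its $j$th entry deleted. By Lemma A.1,
$$1+\widehat D_{ab}=\frac{\det Y(\Sigma+\Delta\Delta^\top)Y^\top}{\det Y\Sigma Y^\top}\asymp_p\frac{\sigma_n(T(\Sigma+\Delta\Delta^\top))}{\sigma_n(T\Sigma)}=1+\sum_j\xi_j^2\,\frac{\sigma_{n-1}(\gamma_{-j})}{\sigma_n(\gamma)}.$$
Now $\sigma_n(\gamma)/\sigma_{n-1}(\gamma_{-j})=\gamma_j+\sigma_n(\gamma_{-j})/\sigma_{n-1}(\gamma_{-j})$. The tail sum in (4) for $\gamma_{-j}$ lies between $\rho^2-\gamma_j$ and $\rho^2$. Hence this ratio lies between $(\gamma_j+\rho^2)/n$ and $\gamma_j+\rho^2$. $\square$

Multiplying all features by one constant does not change $D_{ab}$. For the rest of Appendix A we scale them so that $\rho=1$.

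### A.2. Sufficiency of (2)

We construct a set that contains $S$ with high probability under $\delta$. We then show that it contains only a short part of every orbit of certain rotations that preserve the law of $S$ under a different partition.

*Step 1: reduction to finitely many variables.* Let the columns of $F$ be $n-1$ leading orthonormal eigenvectors of $\Gamma$. Put
$$\Pi=I-FF^\top,\qquad L=\Sigma^{1/2}F,\qquad t=\operatorname{tr}(\Pi\Sigma).$$
Then $\operatorname{tr}(\Pi\Gamma)=1$. Under $\Pr_\delta$, split $Y$ into the independent parts
$$Y_0=M_\delta+Z_0L^\top,\qquad Y_1=Z\Pi\Sigma^{1/2},\qquad\text{where }Z_0=ZF.$$
Using $\mathbb EY_0^\top Y_0\preceq NT$, $\Sigma^2\preceq\Gamma$ and $\Delta_{ab}\Delta_{ab}^\top\preceq T$, we obtain
$$\mathbb E\|Y_0Y_1^\top\|_F^2\le nN,\qquad\mathbb E\|Y_1Y_1^\top-tI\|_F^2=nN\|\Pi\Sigma\Pi\|_F^2\le nN,$$
$$\mathbb E\|Y_1L\|_F^2=n\|\Pi\Sigma F\|_F^2\le n,\qquad\mathbb E\|Y_1\Delta_{ab}\|^2=n\|\Pi\Sigma^{1/2}\Delta_{ab}\|^2\le n.$$
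In particular,
$$S=tI+Y_0Y_0^\top+E,\qquad\|E\|=O_p(1).\tag{6}$$

Let $J=Y_0L$, an $n\times(n-1)$ matrix, and define $\|y\|_J^2=y^\top(JJ^\top+I)^{-1}y$. Since $J=YL-Y_1L$ and $LL^\top\preceq\Sigma$, equation (5) with $V=\Sigma$ gives
$$JJ^\top+I\preceq2Y\Sigma Y^\top+O_p(1)I\preceq O_p(1)\,Y\Sigma Y^\top.$$
By Lemma 4.1 and (2), $\|Y\Delta_{ab}\|_J\to\infty$ in probability. As $\|Y_1\Delta_{ab}\|_J=O_p(1)$, it follows that
$$\|Y_0\Delta_{ab}\|_J\to\infty\quad\text{in probability, for all }a\ne b.\tag{7}$$

*Step 2: a rotation.* Let $\delta'$ define a different partition. The cluster indicators of $\delta$ and $\delta'$ span a space of dimension at most $2K-1<N$ that contains the constant vectors. Hence there is a unit vector $w=w(\delta,\delta')\in\mathbb R^n$, depending only on the labelings, with $w^\top M_\delta=w^\top M_{\delta'}=0$.

Both partitions have $K$ blocks, so there are objects $i,j$ with $\delta'_i=\delta'_j$ and $\delta_i=a\ne b=\delta_j$. Put $x=H^\top(e_i-e_j)$ and $\Omega=wx^\top-xw^\top$, where $e_i$ is a standard basis vector. Then
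$$\Omega M_{\delta'}=0,\qquad\Omega M_\delta=w\Delta_{ab}^\top.$$
For $s\in[0,1]$, the matrix $O_s=(I+s\Omega)(I-s\Omega)^{-1}$ is orthogonal and fixes $M_{\delta'}$. Thus $O_sSO_s^\top$ and $S$ have the same law under $\Pr_{\delta'}$. Since $\Omega$ is skew of rank two and $\|\Omega\|^2\le2$,
$$\dot O_s=\beta_s\Omega O_s,\qquad\beta_s=\frac{2}{1+s^2\|\Omega\|^2}\in[2/3,2].$$

Under $\Pr_\delta$, the matrix $J$ has rank $n-1$ almost surely. If $v$ is a unit vector with $J^\top v=0$, then
$$(v^\top w)^2=\frac{\det J^\top(I-ww^\top)J}{\det J^\top J}\asymp_p1.\tag{8}$$
To see the last relation, use an orthonormal basis of $\mathbb R^n$ that contains $w$. The numerator is obtained by deleting a row of $J$ that has mean zero. Lemma A.1, with $V=I$ and $k=n-1$, compares both determinants to the same positive number.

*Step 3: the acceptance sets.* For $R,R'\ge1$, let $\mathcal E_\delta$ consist of all symmetric matrices $tI+Y_0Y_0^\top+E$, with $Y_0=M_\delta+Z_0L^\top$ and $J=Y_0L$, such that

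1. $\|Z_0\|\le R$ and $\|E\|\le R$;
2. some unit vector $v$ satisfies $J^\top v=0$ and $|v^\top w(\delta,\delta')|\ge1/R$ for every $\delta'$ as above;
3. $\|Y_0\Delta_{ab}\|_J\ge R'$ for all $a\ne b$.

Given $\epsilon>0$, equations (6)–(8) provide $R$ such that $\liminf_P\Pr_\delta(S\in\mathcal E_\delta)\ge1-\epsilon$ for every $\delta$ and every fixed $R'$.

*Step 4: the length of an orbit inside $\mathcal E_\delta$.* Fix a symmetric matrix $S_0$, and let $\mathcal I$ be the set of $s\in[0,1]$ with $O_sS_0O_s^\top\in\mathcal E_\delta$. We claim that its length is at most $C(N,R)/R'$.

The conditions on $(s,Z_0,E)$ are semialgebraic. Their parameters are $S_0,t,R,R'$ and the inner products among the rows of $M_\delta$, the columns of $L$ and the vectors $\Delta_{ab}$. Neither the form of the conditions nor the number of parameters depends on $P$. By (F3), apart from finitely many points, $\mathcal I$ consists of at most $C(N)$ intervals on which $Z_0(s)$ and $E(s)$ can be chosen $C^1$ with monotone entries. These entries are bounded by $R$, so
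$$\int_{\mathcal I}\big(\|\dot Z_0\|+\|\dot E\|\big)\,ds\le C(N)R.\tag{9}$$

Differentiate the identity $O_sS_0O_s^\top=tI+Y_0Y_0^\top+E$. With $y=Y_0\Delta_{ab}$ we have $\Omega Y_0Y_0^\top=wy^\top+\Omega Z_0J^\top$. Therefore
$$wy^\top+yw^\top=AJ^\top+JA^\top+E',$$
where $A=\dot Z_0/\beta_s-\Omega Z_0$ and $E'=\dot E/\beta_s-\Omega E+E\Omega$. Multiplying by $v$ on both sides, and then on the right only, gives
$$2(v^\top w)(v^\top y)=v^\top E'v,\qquad(v^\top w)\,y=JA^\top v+E'v-(v^\top y)\,w.$$
The inequalities $\|Jz\|_J\le\|z\|$ and $\|z\|_J\le\|z\|$ now yield
$$R'\le\|y\|_J\le R\big(\|A\|+\|E'\|+R\|E'\|\big)\le C(R)\big(1+\|\dot Z_0\|+\|\dot E\|\big).$$
Integrating over $\mathcal I$ and using (9) proves the claim.

*Step 5: the rule.* By the invariance in Step 2 and Fubini's theorem,
$$\Pr\nolimits_{\delta'}(S\in\mathcal E_\delta)\le C(N,R)/R'.$$
Return the partition of the first $\delta$ for which $S\in\mathcal E_\delta$, or a fixed partition if there is none. The limit superior of the maximal error probability is at most $\epsilon+K^NC(N,R)/R'$. Let $R'\to\infty$ and then $\epsilon\to0$. The infimum over rules of the maximal error probability thus tends to zero, so a consistent sequence exists. $\square$

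### A.3. Necessity of (2)

The following fact about Riccati equations is classical. We include the short argument.

**Lemma A.2.** *If $Q\succ0$, $Q_2\succeq0$ and $E\succeq0$, then $AQ+QA+AQ_2A=E$ has a solution $A\succeq0$ with $\|A\|\le\|E\|/(2\lambda_{\min}(Q))$.*

**Proof.** Solve $\dot A=E-AQ-QA-AQ_2A$ with $A(0)=0$. Differentiating shows that $\dot A=\Psi^\top E\Psi\succeq0$, where $\dot\Psi=-\Psi(Q+Q_2A)$ and $\Psi(0)=I$. At a leading unit eigenvector $x$ of $A$,
$$0\le x^\top\dot Ax\le\|E\|-2\|A\|\lambda_{\min}(Q).$$
Thus $A$ is increasing and obeys the stated bound. It exists for all time and converges to a solution. $\square$

Suppose that $D_{ab}\le\ell$. Constants below depend only on $N$ and $\ell$. Minimizing a quadratic form gives
$$D_{ab}=\min\big\{\|h\|^2+g^\top Tg/\rho^2:\ \Delta_{ab}=\Sigma^{1/2}h+g\big\}.\tag{10}$$
Take a minimizer, so that $\|h\|^2\le\ell$ and $g^\top Tg\le\ell$.

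*Step 1: a coupling.* Choose $\delta$ with at least two objects in cluster $a$, and obtain $\delta'$ by moving one of them, $i$, to cluster $b$. Then $M_\delta-M_{\delta'}=x\Delta_{ab}^\top$ with $x=H^\top e_i$. Set
$$\bar Y=\tfrac12(M_\delta+M_{\delta'})+Z\Sigma^{1/2},\qquad Y_\pm=\bar Y\pm\tfrac12xg^\top,\qquad S_\pm=Y_\pm Y_\pm^\top.$$
The means of $Y_+$ and $Y_-$ are
$$M_+=M_\delta-\tfrac12xh^\top\Sigma^{1/2},\qquad M_-=M_{\delta'}+\tfrac12xh^\top\Sigma^{1/2}.$$
By (1) and the triangle inequality, $cT\preceq\Sigma+M_\pm^\top M_\pm\preceq CT$. Also
$$S_+-S_-=\bar Ygx^\top+xg^\top\bar Y^\top=O_p(1),$$
because $\mathbb E\|\bar Yg\|^2\le Ng^\top Tg\le N\ell$.

*Step 2: a perturbation with bounded divergence.* Let $V=(T+\Sigma^{-1})^{-1}$. Then $V\preceq(\Sigma+\Sigma^{-1})^{-1}\preceq I$. The eigenvalues of $TV$ are $\gamma_j/(1+\gamma_j)$. Their sum is at most $n$, and their sum over $j\ge n$ is at least $1/2$. For $Q_\pm=Y_\pm VY_\pm^\top$, it follows from these bounds and (5) that
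$$\mathbb E\operatorname{tr}Q_\pm\le C,\qquad\|Q_\pm^{-1}\|=O_p(1).$$

For an $n\times n$ matrix $A\succeq0$, put $Y_\pm^A=Y_\pm+AY_\pm V$. Its Gram matrix is $S_\pm+\Phi_\pm(A)$, where
$$\Phi_\pm(A)=AQ_\pm+Q_\pm A+A(Y_\pm V^2Y_\pm^\top)A,\qquad0\preceq Y_\pm V^2Y_\pm^\top\preceq Q_\pm.$$

Let $\nu_+$ and $\nu_-$ be the laws of $Y$ under $\delta$ and $\delta'$. After right multiplication by $\Sigma^{-1/2}$, the perturbation is the linear map $I+\mathcal K$, where $\mathcal K\Xi=A\,\Xi\,\Sigma^{1/2}V\Sigma^{-1/2}$. The eigenvalues $\kappa_i$ of $\mathcal K$ are products of eigenvalues of $A$ and $V$, so they are nonnegative. By Schur's inequality,
$$\operatorname{tr}\mathcal K-\log\det(I+\mathcal K)\le\tfrac12\sum_i\kappa_i^2\le\tfrac12\|\mathcal K\|_F^2.$$
The formula for the divergence between Gaussian laws therefore gives
$$\begin{aligned}\mathrm{KL}\big(\mathrm{law}(Y_\pm^A)\,\|\,\nu_\pm\big)&\le\tfrac12\big\|\mathcal K(M_\pm\Sigma^{-1/2})\mp\tfrac12xh^\top\big\|_F^2+\|\mathcal K\|_F^2\\&\le\ell+\mathbb E\|AY_\pm V\Sigma^{-1/2}\|_F^2\ \le\ \ell+\|A\|^2\,\mathbb E\operatorname{tr}Q_\pm.\end{aligned}\tag{11}$$
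The last step uses $V\Sigma^{-1}V\preceq V$.

*Step 3: a common component.* Choose a constant $R$ such that
$$\mathcal G=\big\{\|S_+-S_-\|\le R,\ \ R^{-1}I\preceq Q_\pm\preceq RI\big\}$$
has probability at least $1/2$. Independently of $Z$, let $U$ be uniform on $\{RI\preceq U\preceq2RI\}$, and let $A$ be uniform on $\mathcal B=\{0\preceq A\preceq2R^2I\}$. Put $S^*=S_++U$.

Condition on a value of $Z$ in $\mathcal G$. For either sign, $S^*-S_\pm$ has a bounded density supported in $\{0\preceq E\preceq3RI\}$. By Lemma A.2, this set is contained in $\Phi_\pm(\mathcal B)$. The map $\Phi_\pm$ has a bounded Lipschitz constant on $\mathcal B$, so it enlarges Lebesgue measure by at most a constant factor. Averaging over $Z$, we obtain for every Borel set $\mathcal A$ and both signs
$$\Pr\big(S_\pm+\Phi_\pm(A)\in\mathcal A\big)\ge c\,\Pr(S^*\in\mathcal A,\ \mathcal G).\tag{12}$$

One of $\Pr(S^*\in\mathcal A,\mathcal G)$ and $\Pr(S^*\notin\mathcal A,\mathcal G)$ is at least $1/4$. By convexity, the divergence in (11) remains bounded when $A$ is random on $\mathcal B$. Hence (12) and (F2) give
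$$\Pr\nolimits_\delta(S\in\mathcal A)+\Pr\nolimits_{\delta'}(S\notin\mathcal A)\ge c(N,\ell)>0$$
for every $\mathcal A$. This is the total variation bound. If (2) fails, the bound applies along a subsequence and excludes consistency. $\square$

## Appendix B. Proof of Theorem 4.2

We use coordinates in which $\Sigma=\operatorname{diag}(\lambda_j)$. Here $B=\Delta\Delta^\top$ and $M_\delta=\tau u\Delta^\top$, where $u$ is the unit cluster contrast and $\tau^2=N_1N_2/N\in[1/2,N]$.

### B.1. Proof of (a)

Write $D=D_{12}$, $d=d_{N-2}$ and $\omega=\omega_{N-2}$. By Theorem 4.1, it suffices to prove
$$D\le2d+d^2,\qquad d\le D+(1+D)\sqrt{1+2d},\tag{13}$$
since these show that $D$ and $d$ are bounded along the same subsequences.

From $\Gamma\succeq\Sigma^2$ we have $\rho\ge\omega$. Ky Fan's minimum principle, and $\lambda_j\le\omega$ for $j\ge n$, give
$$\rho^2\le\sum_{j\ge n}\Gamma_{jj}=\omega^2+\sum_{j\ge n}\lambda_j\Delta_j^2\le\omega^2(1+2d).$$
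Let $z=(\Sigma+\omega I)^{-1}\Delta$, so that $z^\top\Sigma z+\omega\|z\|^2=z^\top\Delta=d$. Taking $h=\Sigma^{1/2}z$ and $g=\omega z$ in (10) proves the first inequality in (13).

For the second, let $(h,g)$ be the minimizer in (10). Then
$$\|g\|^2=g^\top\Delta-g^\top\Sigma^{1/2}h\le(g^\top Tg)^{1/2}(1+\|h\|^2)^{1/2}\le\rho(1+D).$$
Applying Cauchy–Schwarz to $d=z^\top\Sigma^{1/2}h+z^\top g$ gives
$$d\le\|h\|^2+\|g\|^2/\omega\le D+(1+D)\rho/\omega.\qquad\square$$

### B.2. Proof of (b)

Put $r=N-3$ and $\omega=\omega_r$, and assume $\Delta\ne0$. Let $\mathcal H$ be the span of $\Delta$ and the first $r$ coordinate vectors, and let $\Pi$ project onto $\mathcal H^\perp$. Then $Y\Pi$ has mean zero and $\|\Pi\Sigma\Pi\|_F\le\omega$. Hence
$$Y\Pi Y^\top=tI+E,\qquad t=\operatorname{tr}(\Pi\Sigma),\qquad\mathbb E\|E\|\le N\omega.$$
The matrix $Y(I-\Pi)$ has rank at most $n-1$, so $\lambda_{\min}(S)\le t+\|E\|$. The eigenvector $v$ in Algorithm 1 therefore satisfies
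$$\|(I-\Pi)Y^\top v\|^2=\lambda_{\min}(S)-t-v^\top Ev\le2\|E\|.$$

Define $z_j=\Delta_j/(\lambda_j+\omega)$ for $j\le r$, and $z_j=\Delta_j/(2\omega)$ for $j>r$. Then $z\in\mathcal H$. With $d'=z^\top\Delta$, we have $d'\ge d_r/2$ and $z^\top(\Sigma+\omega I)z\le d'$. Since $Yz=\tau d'u+Z\Sigma^{1/2}z$,
$$\tau d'\,|v^\top u|\le\sqrt{2d'\|E\|/\omega}+\|Z\Sigma^{1/2}z\|.$$
Taking expectations gives $\mathbb E|v^\top u|\le5\sqrt{N/d_r}$.

The eigenvalues of $S$ are almost surely simple, and the law of $S$ is invariant under orthogonal maps that fix $u$. Give $v$ an independent random sign. Then $v=\alpha u+\sqrt{1-\alpha^2}\,\zeta$, where $\zeta$ is uniform on the unit sphere of $u^\perp$ and independent of $\alpha$.

The contrast of any other partition has the form $u'=u\cos\varphi+x\sin\varphi$, with a unit vector $x\perp u$ and $\sin\varphi\ne0$. If $|v^\top u'|\le|\alpha|\le1/2$, then $|\zeta^\top x|\le3|\alpha|/|\sin\varphi|$. Because $\dim u^\perp\ge2$, this event has conditional probability at most $C_N|\alpha|$. Summing over partitions and adding $\Pr(|\alpha|>1/2)\le2\mathbb E|\alpha|$ completes the proof. $\square$

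### B.3. Proof of (c)

Constants again depend only on $N$ and $\ell$. Scale the features so that $\omega_{N-3}^2=\lambda_{n-1}^2+\omega_{N-2}^2=1$. If $\omega_{N-2}\ge1/2$, then $d_{N-2}\le2\ell$, and the result follows from (13) and Theorem 4.1. We may therefore assume that $\lambda_{n-1}\ge1/2$. Then
$$\sum_{j<n}\Delta_j^2/\lambda_j\le3\ell,\qquad\sum_{j\ge n}\Delta_j^2\le2\ell.\tag{14}$$

*Step 1: an auxiliary experiment.* Choose labelings $\delta,\delta'$ with the same cluster sizes and different partitions. Let $O$ be an orthogonal map that takes the contrast $u$ of $\delta$ to that of $\delta'$.

Let $W$ be the contribution of the features $j\ge n$ to $S$ under $\delta$. Their contribution under $\delta'$ has the law of $W'=OWO^\top$. Put $t=\sum_{j\ge n}\lambda_j$. By (14) and $\sum_{j\ge n}\lambda_j^2\le1$,
$$\|W-tI\|=\|W'-tI\|=O_p(1).$$
Let $A=Z_1\Lambda Z_1^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1})$ and $Z_1$ is an independent $n\times(n-1)$ standard normal matrix. Let $s$ be an independent standard exponential variable. We compare $A+sW$ with $A+sW'$.

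*Step 2: densities.* Let $l_1\ge\dots\ge l_{n-1}$ be the nonzero eigenvalues of $A$, and let $v$ be a unit vector in its kernel.

Lebesgue measure on $n\times(n-1)$ matrices, written in terms of the squared singular values, has Jacobian proportional to $\prod_{i<j}(l_i-l_j)$. Surface measure on the positive semidefinite matrices of rank $n-1$ has Jacobian proportional to $\prod_jl_j\prod_{i<j}(l_i-l_j)$ [17]. The density of $A$ with respect to surface measure is therefore proportional to $\psi(A)/\prod_jl_j$, where
$$\psi(A)=\int\exp\big\{-\tfrac12\operatorname{tr}\big(\Lambda^{-1}U^\top\operatorname{diag}(l)\,U\big)\big\}\,dU$$
and $dU$ is Haar measure on the orthogonal group of order $n-1$.

Given $W$, almost every positive definite $S$ is uniquely of the form $A+sW$ with $A\succeq0$ of rank $n-1$, namely with $s=1/\lambda_{\max}(S^{-1}W)$. The unit normal to the surface at $A$ is $vv^\top$, so this parametrization has Jacobian $v^\top Wv$. Thus $A+sW$ has conditional density
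$$f_W(S)=C_\Lambda\,\frac{e^{-s}\,\psi(A)}{(v^\top Wv)\prod_jl_j},\tag{15}$$
where $C_\Lambda$ does not depend on $W$.

*Step 3: the likelihood ratio.* Draw $S=A+sW$, and write it also as $A'+s'W'$, with corresponding $l'_j$ and $v'$. The direction of $v$ is uniform and independent of $W$, and $\|W'\|=\|W\|$. Consequently
$$v^\top Wv\asymp_p\|W\|\asymp_pv^\top W'v,\qquad v'^\top W'v'\le\|W\|.$$
From $0\le v^\top A'v=s\,v^\top Wv-s'\,v^\top W'v$ we get $s'=O_p(1)$. Hence
$$A'-A=(s-s')tI+O_p(1).$$
Both $A$ and $A'$ have smallest eigenvalue zero, so Weyl's inequality forces $(s-s')t=O_p(1)$. It follows that $\|A'-A\|$ and each $|l_j'-l_j|$ are $O_p(1)$.

Since $\Lambda\succeq I/2$, we also have $1/l_j=O_p(1)$ and
$$\big|\log\psi(A)-\log\psi(A')\big|\le\sum_j|l_j-l_j'|.$$
Substituting these bounds in (15) gives $f_W(S)/f_{W'}(S)=O_p(1)$. Therefore $\mathbb E\int\min(f_W,f_{W'})\ge2\kappa$ for a constant $\kappa>0$.

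*Step 4: return to the original model.* Any rule must now err with probability at least $\kappa$, either on $A+sW$ with truth $\delta$ or on $A+sW'$ with truth $\delta'$. Suppose the former, the other case being identical.

A scale-invariant rule makes the same errors on $A/s+W$. The event $s\notin[\kappa/4,4/\kappa]$ has probability at most $\kappa/2$. Hence the error probability is at least $\kappa/2$ for some fixed $s$ in that interval.

For this $s$, the matrix $A/s+W$ is the Gram matrix of a Gaussian model that differs from $\Pr_\delta$ only in the first $n-1$ features. Its divergence from $\Pr_\delta$ is
$$\frac{n(n-1)}2\Big(\frac1s-1+\log s\Big)+\frac{\tau^2}2\sum_{j<n}\frac{\Delta_j^2}{\lambda_j}.$$
This is bounded, by (14) and the range of $s$. By (F2), the rule errs under $\Pr_\delta$ with probability at least $c(N,\ell)>0$. $\square$
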